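# Sampling Limits for Distributed State Estimation with Arbitrary Gain Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper proves limits on the allowable sampling bound of the distributed observer of Wang, Pan and Guay. The edge weights stay fixed, but each agent may use constant gain matrices designed with knowledge of the whole network. Suppose that the system has an exponentially unstable mode, that the agents measuring this mode ignore disagreement along it, and that one other agent has its own clock. The sampling bound is then limited by the return probability of a random walk on the graph and by the shortest cycle through that agent. For every exponentially unstable system with independent clocks, the best bound on the worst unit-weight network with one full-state sensor and $N$ sensorless agents is $\exp(-\Theta(N\ln N))$. A common aperiodic clock is treated for second-order systems with one full-state sensor that ignores its neighbours. There, a network-independent bound exists if and only if the system has no simple positive eigenvalue.

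## I. Introduction

In distributed state estimation, a network of agents reconstructs the state of a linear time-invariant system

$$\dot x(t)=Ax(t),\qquad x(t)\in\mathbb R^n, \tag{1}$$

from local outputs

$$y_i(t)=C_ix(t),\qquad i\in\mathcal V, \tag{2}$$

none of which needs to determine the state alone.

Observers for jointly observable systems were constructed in [1]–[3]. In [4], Wang, Pan and Guay gave a sample-and-hold observer that converges when all agents share an aperiodic clock with intervals below $\min\{\tau_0,\tau_1\}$. The term $\tau_1$ comes from the local observers. The term $\tau_0$ comes from the network and deteriorates with its connectivity. More recent sufficient conditions cover random agent activations [5] and numerically optimized matrix gains [6].

Necessary conditions are known when the agents share their gains. Conditions for discrete-time synchronization were obtained in [7] and [8]. The admissible periods for one scalar coupling gain were identified in [9], and one scalar gain per Jordan block was treated in [10]. Such conditions are expressed through Laplacian eigenvalues.

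These conditions do not extend to agent-dependent matrices. By Friedland's theorem [11], complex diagonal gains can place the spectrum of a grounded Laplacian anywhere. Gains of this kind have been used in formation control [12]. One might therefore hope to remove $\tau_0$ by better tuning alone. This paper shows why that fails.

1. For every exponentially unstable system, one agent on a separate clock limits the sampling bound, provided the agents measuring the unstable mode ignore disagreement along it (Theorem 1). On doubled networks, no condition on the gains is needed. The exponent in the limit is within two of the best possible.
2. With independent clocks and one full-state sensor, the worst-case optimal bound on unit-weight networks is $\exp(-\Theta(N\ln N))$ (Corollary 1).
3. With a common aperiodic clock and one full-state sensor that ignores its neighbours, the second-order systems that admit a network-independent bound are characterized (Theorem 2 and Corollary 3).

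To our knowledge, necessary conditions of this kind have not been proved for arbitrary agent-dependent gain matrices. The closest result in spirit is that of Chazan and Miranker [13], who characterized when a given iteration survives totally asynchronous updates. Here the gains are free, and only one or two clocks are used.

Section II sets up the problem, and Section III proves the limits. Section IV gives examples, and Section V lists what remains open.

**Notation:** $\|\cdot\|$ is the Euclidean or spectral norm. The minimal polynomial of $A$ has degree $m$, and $\alpha$ is the largest real part of an eigenvalue of $A$. We write $\Psi(t)=\int_0^te^{As}ds$ and $\psi_\lambda(t)=\int_0^te^{\lambda s}ds$. An $n\times n$ matrix acts on stacked vectors agent by agent, so $A$ also denotes $I\otimes A$. The positive constants $c,\Gamma,h_0,N_0$ depend only on $A$ and may change between statements. We take $h_0\le1$ small enough that $\Psi(h)$ is invertible for $0<h\le h_0$.

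## II. Problem Formulation and Assumptions

### A. Agent dynamics

Agent $i$ samples at instants $t_k^i$. For $t\in[t_k^i,t_{k+1}^i)$, it runs

$$\dot{\hat x}_i(t)=A\hat x_i(t)+L_i\big(C_i\hat x_i(t_k^i)-y_i(t_k^i)\big)+M_i\sum_ja_{ij}\big(\hat x_j(t_k^i)-\hat x_i(t_k^i)\big). \tag{3}$$

In [4], $M_i$ is a common scalar times the orthogonal projection onto the unobservable subspace of $(A,C_i)$. In particular, $M_i=0$ there when $C_i=I$. Here $L_i$ and $M_i$ are arbitrary real matrices unless stated otherwise.

The errors $e_i=\hat x_i-x$ satisfy

$$\dot e_i(t)=Ae_i(t)-(Xe)_i(t_k^i),\qquad (Xe)_i=M_i\sum_ja_{ij}(e_i-e_j)-L_iC_ie_i .$$

Put $F=A-X$. If all agents sample together and then hold for a time $\tau$, the error is multiplied by

$$\Lambda(\tau)=e^{A\tau}-\Psi(\tau)X=I+\Psi(\tau)F. \tag{4}$$

### B. Graph basics

The weights satisfy $a_{ij}\ge0$ and $a_{ii}=0$. Agent $i$ *hears* $j$ if $a_{ij}>0$. Let $d_i=\sum_ja_{ij}$. The *random walk* moves from $i$ to $j$ with probability $a_{ij}/d_i$.

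For an eigenvector $v$ of $A$, let $\mathcal V_v=\{i:C_iv\ne0\}$. The *return probability* of $j\notin\mathcal V_v$ is the probability that the walk from $j$ returns to $j$ before visiting $\mathcal V_v$.

A *relay network* is a strongly connected network on $\{0,\dots,N\}$ with $C_0=I$ and $C_i=0$ for $i\ge1$. Let $W$ be its random-walk matrix with row $0$ replaced by zero, and let $\rho<1$ be the spectral radius of $W$. If $M_0=0$, then

$$X=\operatorname{diag}(K_0,\dots,K_N)\big((I-W)\otimes I\big),\qquad K_0=-L_0,\quad K_i=d_iM_i\ \ (i\ge1). \tag{5}$$

Two kinds of relay network will be used.

- The *double* of a relay network attaches a second copy of agents $1,\dots,N$ to agent $0$, with the same weights in both directions.
- The *ring* $\mathcal R(N,q)$, for $N\ge2$ and $0<q<1$, has nonzero weights $a_{i,i-1}=1$ for $2\le i\le N$, $a_{1N}=q$, $a_{10}=1-q$ and $a_{01}=1$.

On the ring, each sensorless agent has return probability $q$, and $\rho=q^{1/N}$. The case $q=1/2$ has unit weights after rescaling $M_1$.

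### C. Problem formulation

**Definition 1.** A *clock with bound $h$* is a sequence $0=t_0<t_1<\cdots$ tending to infinity with $t_{k+1}-t_k\le h$. Fix a partition of the agents into groups. The gains *tolerate* $h$ if $e(t)\to0$ for every initial error whenever each group follows a clock with bound $h$.

We say *common clock* for one group, *$S$ on a separate clock* for the groups $S$ and $\mathcal V\setminus S$, and *independent clocks* for singletons. Tolerance is preserved by decreasing $h$ or merging groups.

**Problem 1.** Given the system, the network and the partition, bound the values of $h$ that some gains tolerate.

### D. Assumptions and lemmas

**Assumption 1.** The graph is strongly connected, and $(A,\operatorname{col}(C_i)_{i\in\mathcal V})$ is observable.

Under this assumption, each $\mathcal V_v$ is nonempty and each return probability is below one.

A *block* is a finite stretch of admissible sampling at whose two endpoints all agents sample. The first lemma is a standard construction [14], [15].

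**Lemma 1.** Suppose the gains tolerate $h$. For any finite set of blocks, there is a norm $\|\cdot\|_*$ on the complex error space in which all their transition matrices have induced norm at most one.

*Proof:* Every infinite concatenation of the blocks is admissible, so its transition matrices tend to zero. By König's lemma, there is a $p$ such that every concatenation of $p$ blocks has an initial segment whose matrix has norm at most $1/2$. Splitting off such segments shows that all finite products $\Phi$ are uniformly bounded. Take $\|e\|_*=\sup_\Phi\|\Phi e\|$, including $\Phi=I$. $\square$

**Lemma 2.** Let $h\le h_0$ and $\sigma_k=kh/(3m)$ for $k=1,\dots,m$. Every complex polynomial $B$ in $A$ can be written as $\sum_kb_k\Psi(\sigma_k)$ with $\sum_k|b_k|\le\Gamma h^{-m}\|B\|$. For $B=\Psi(h)$, one has $\sum_k|b_k|\le\Gamma$.

*Proof:* In the basis $I,A,\dots,A^{m-1}$, uniformly for $0\le\theta\le1$,

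$$\Psi(\theta h)=\sum_{j=0}^{m-1}\Big(\frac{\theta^{j+1}}{(j+1)!}+O(h)\Big)h^{j+1}A^j .$$

At the points $\theta=k/(3m)$, the leading coefficients form an invertible scaled Vandermonde matrix. For small $h$, each $h^{j+1}A^j$ is therefore a combination of the $\Psi(\sigma_k)$ with bounded coefficients. Both claims follow. $\square$

**Lemma 3 (Friedland [11]).** If all principal minors of a complex square matrix $H$ are nonzero, then every list of complex numbers of the right length is the spectrum of $DH$ for some complex diagonal $D$.

The next lemma supplies designs to compare with the limits. Its proof, in Appendix A, uses the weighted maximum norm of [13].

**Lemma 4.** On a relay network, take $M_0=0$ and $K_i=\Psi(h)^{-1}e^{Ah}$ for all $i$. These gains tolerate $h$ with independent clocks if either

(a) $A$ has real spectrum and $\rho e^{\alpha h}<1$, or

(b) $h\le c(1-\rho)$.

## III. Main Results

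### A. The limit imposed by a separate clock

For $S\subset\mathcal V$, let $E$ be the coordinate projection onto the errors of the agents in $S$, and let $\bar E=I-E$. Both commute with polynomials in $A$. The argument starts by comparing four sampling patterns.

**Lemma 5.** Suppose the gains tolerate $h\le h_0$ with $S$ on a separate clock. There is a norm in which $\|\Lambda(h)\|_*\le1$ and, for every complex polynomial $B$ in $A$,

$$\big\|\Psi(h)\,\bar EX\,B\,EX\,\Psi(h)F\big\|_*\le\Gamma h^{-m}\|B\|. \tag{6}$$

*Proof:* Take $s_1,s_2,s_3\in\{\sigma_1,\dots,\sigma_m\}$ and $T=s_1+s_2+s_3\le h$. For $\epsilon_1,\epsilon_2\in\{0,1\}$, form the following block. All agents sample at $0$ and $T$. The group $S$ also samples at $s_1$ if $\epsilon_1=1$. The other group also samples at $s_1+s_2$ if $\epsilon_2=1$.

At these two intermediate instants, the held value of $Xe$ changes by

$$\delta_1=\epsilon_1EX\Psi(s_1)Fe(0),\qquad \delta_2=\epsilon_2\bar EX\big(\Psi(s_1+s_2)Fe(0)-\Psi(s_2)\delta_1\big).$$

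The final error is

$$e(T)=\Lambda(T)e(0)-\Psi(s_2+s_3)\delta_1-\Psi(s_3)\delta_2 .$$

The four transition matrices therefore satisfy

$$\Phi_{11}-\Phi_{10}-\Phi_{01}+\Phi_{00}=\Psi(s_3)\bar EX\Psi(s_2)EX\Psi(s_1)F .$$

Apply Lemma 1 to all these blocks and to $\Lambda(h)$. The right side then has norm at most $4$. It is linear in each of its three factors $\Psi$, so Lemma 2 gives (6). $\square$

**Theorem 1.** Let Assumption 1 hold, let $v$ be an eigenvector of $A$ whose eigenvalue satisfies $\operatorname{Re}\lambda>0$, and let $h\le h_0$.

(a) Suppose $M_iv=0$ for all $i\in\mathcal V_v$. Let $j\notin\mathcal V_v$ have return probability $q$, and let $\ell$ be the length of a shortest directed cycle through $j$. If the gains tolerate $h$ with $\{j\}$ on a separate clock, then

$$\frac q{1-q}\,e^{\ell h\operatorname{Re}\lambda}\le\Gamma h^{-(m+2)}. \tag{7}$$

(b) Let $j\ge1$ have return probability $q$ in a relay network. On the double, put $j$ and its copy on a separate clock. If any gains whatsoever tolerate $h$, then (7) holds with $\ell=2$.

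*Proof:* Assume $q>0$, since otherwise there is nothing to prove. Let $S$ be the group on the separate clock. Write $\Psi=\Psi(h)$, $\Lambda=\Lambda(h)$ and $z=e^{\lambda h}$. In the norm of Lemma 5,

$$R=(zI-\Lambda)^{-1}=\sum_{k\ge0}z^{-k-1}\Lambda^k,\qquad \|R\|_*\le\frac1{|z|-1}\le\frac{\Gamma}{h}.$$

*Step 1: An error pattern that works for all gains.* We find $y$ such that

$$Ay=\lambda y,\qquad Ey\ne0,\qquad Xy=(1-q)EXEy. \tag{8}$$

In case (a), let $\xi_i$ be the probability that the walk from $i$ reaches $j$ before $\mathcal V_v$. Thus $\xi_j=1$ and $\xi=0$ on $\mathcal V_v$. Put $y=\xi\otimes v$.

Every measurement term in $Xy$ vanishes. The sum $\sum_ka_{ik}(\xi_i-\xi_k)$ equals zero for $i\notin\mathcal V_v\cup\{j\}$ and equals $(1-q)d_j$ for $i=j$. On $\mathcal V_v$, it is multiplied by $M_iv=0$. The $j$th component of $XEy$ is $d_jM_jv$, so (8) holds.

In case (b), use $\xi$ on one copy and $-\xi$ on the other. The two contributions cancel at agent $0$, so (8) holds for every $M_0$.

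*Step 2: A bounded local operator.* Let $P$ be the spectral projection of $A$ for $\lambda$, and put $Z=(zI-e^{Ah})P$. Both are polynomials in $A$. Moreover, $Z^m=0$ and $\|Z\|\le\Gamma h$.

Equation (4) gives $P\Psi XR=P-ZR$. Telescoping yields

$$P=\sum_{k=0}^{m-1}Z^kP\Psi XR^{k+1}.$$

Multiply on the right by $\Psi F=\Lambda-I$, which commutes with $R$, and cancel $\Psi$ on the left:

$$PF=\sum_{k=0}^{m-1}Z^kP\,X\Psi F\,R^{k+1}.$$

Define $Q=-\Psi\bar EXEPF$. Applying (6) with $B=Z^kP$ gives

$$\|Q\|_*\le\Gamma\sum_{k=0}^{m-1}h^{-m}h^kh^{-k-1}\le\Gamma h^{-m-1}. \tag{9}$$

*Step 3: A large eigenvalue of $QR$.* Put $u=Ey$ and $w=y/(1-q)-u$. By (8),

$$Aw=\lambda w,\qquad Ew=\frac q{1-q}u,\qquad Xw=-\bar EXu .$$

Let $r=-\Psi\bar EXu$. Then $(zI-\Lambda)w=\Psi Xw=r$, so $w=Rr$. Since $w\ne0$, also $r\ne0$.

Because $EXw=0$ and $Pw=w$, we have $EPFw=\lambda Ew$. Hence

$$QRr=Qw=\lambda\frac q{1-q}\,r. \tag{10}$$

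*Step 4: Travel time.* In case (a), $r$ is supported on agents that hear $j$. Each multiplication by $\Lambda$ or $F$ spreads the support along at most one more edge. Thus $EF\Lambda^kr=0$, and so $Q\Lambda^kr=0$, whenever $k+2<\ell$. In case (b), with $\ell=2$, this assertion is empty.

Equations (9) and (10) now give

$$|\lambda|\frac q{1-q}\le\|Q\|_*\sum_{k\ge\ell-2}|z|^{-k-1}\le\Gamma h^{-m-2}|z|^{-(\ell-2)} .$$

Since $|z|$ is bounded for $h\le h_0$, this proves (7). $\square$

**Remark 1.** The number $1/(1-q)$ is the $j$th diagonal relative gain of the grounded Laplacian. Large relative gains are a classical sign of sensitivity in process control [16]. In Theorem 1 the model and the weights are exact, and only the sampling instants vary.

**Remark 2.** Fixed edge weights are essential. A designer who may also choose the weights can keep only a spanning tree, as in [2]. On a relay network this makes $q=\rho=0$.

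### B. The limit under a common clock

With a common clock, Lemma 5 is unavailable. For two distinct real eigenvalues, variations of the common interval separate the two modes. This suffices because the gains are real.

**Theorem 2.** Let $n=2$, and let $A$ have real eigenvalues $a>b$ with $a>0$. Let $N\ge N_0$ and $0<q<1$, and suppose that

$$h=\frac{\ln(1/q)+20\ln N}{aN}\le h_0 .$$

Then no gains with $M_0=0$ tolerate $h$ on $\mathcal R(N,q)$ with a common clock.

*Proof:* Suppose some gains do. Take $A=\operatorname{diag}(a,b)$ and restrict to the invariant subspace $e_0=0$, of dimension $2N$. Throughout, $N$ is large, so $h\ge1/N$.

Fix $\tau\in J=[h-N^{-2},h]$. Write $\Lambda=\Lambda(\tau)$, and let $\Lambda_1,\dots,\Lambda_N$ be its diagonal $2\times2$ blocks. The other nonzero blocks link each agent to its predecessor. In a product of fewer than $N$ matrices with this pattern, each diagonal block is the product of the corresponding diagonal blocks.

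*Step 1: Each agent is almost stable by itself.* Apply Lemma 1 to $\Lambda$, $\Lambda(\sigma_1)$ and $\Lambda(\sigma_2)$. Then $\|\Psi(\sigma_k)F\|_*\le2$.

Let $P_1,P_2$ be the coordinate projections of $\mathbb R^2$, and put $G_k=P_k(\Lambda-I)=P_k\Psi(\tau)F$. Lemma 2 gives $\|G_k\|_*\le\Gamma/h\le\Gamma N$.

A real matrix $Y$ of rank at most one satisfies $\operatorname{tr}(Y^2)=(\operatorname{tr}Y)^2\ge0$. For integers $t\ge0$ with $2(t+1)<N$, it follows that

$$\sum_{i=1}^N\Big(\operatorname{tr}\big[P_k(\Lambda_i-I)\Lambda_i^t\big]\Big)^2=\operatorname{tr}\big[(G_k\Lambda^t)^2\big]\le\Gamma N^3 .$$

The terms cannot cancel, so each trace on the left is $O(N^{3/2})$. Summing over $k$ and telescoping in $t$ gives $|\operatorname{tr}\Lambda_i^t|\le N^3$ for $t<N/2$.

Take $t=\lfloor(N-1)/4\rfloor$. The eigenvalues $\mu_1,\mu_2$ of $\Lambda_i^t$ satisfy $|\mu_1+\mu_2|\le N^3$ and $|\mu_1^2+\mu_2^2|\le N^3$. Both therefore have modulus at most $2N^3$. Hence every $\Lambda_i$ has spectral radius at most $r=N^{13/N}$.

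*Step 2: The cycle barely affects the determinant.* Put $z=e^{a\tau}$. The choice of $h$ gives $(r/z)^N\le2qN^{-7}$, and in particular $1-r/z\ge1/N$. Define

$$\delta=\frac{\det(zI-\Lambda)}{\prod_i\det(zI-\Lambda_i)}=\exp\Big(-\sum_{t\ge1}\frac{\operatorname{tr}\Lambda^t-\sum_i\operatorname{tr}\Lambda_i^t}{tz^t}\Big).$$

The terms with $t<N$ vanish, and each remaining numerator has modulus at most $4Nr^t$. The sum is therefore at most $8qN^{-6}$ in modulus, so

$$|\delta-1|\le16qN^{-6}. \tag{11}$$

*Step 3: Exact evaluation.* By (4) and (5), $zI-\Lambda_i=\Psi(\tau)(\Sigma+K_i)$, where

$$\Sigma=\operatorname{diag}(0,s),\qquad s=s(\tau)=a\frac{\psi_a(\tau)}{\psi_b(\tau)}-b .$$

Put $T_i=(\Sigma+K_i)^{-1}K_i$. The determinant formula for a block cyclic matrix gives $\delta=\det(I-qT_N\cdots T_1)$.

Every $T_i$ fixes the first coordinate vector. Consequently,

$$\delta=(1-q)\big(1-q\Pi(s)\big),\qquad \Pi(s)=\prod_i\det T_i=\prod_i\frac{\det K_i}{\det K_i+(K_i)_{11}s}.$$

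Together with (11), this yields

$$|(1-q)\Pi(s)+1|\le16N^{-6}\qquad\text{for all }s\in s(J). \tag{12}$$

*Step 4: Convexity contradicts (12).* By (12), $\Pi<0$ on $s(J)$. Thus every $\det K_i$ is nonzero, and $\Pi(s)=\prod_i(1+\beta_is)^{-1}$ with real $\beta_i$.

At each point of $s(J)$ some factor is negative, and that factor satisfies $|\beta_is|>|1+\beta_is|$. Hence

$$\frac{d^2}{ds^2}\ln|\Pi(s)|=\sum_i\frac{\beta_i^2}{(1+\beta_is)^2}\ge\frac1{s^2}.$$

The function $s(\tau)$ is analytic at zero, with $s(0)=a-b$ and $s'(0)=a(a-b)/2>0$. For $h_0$ small, $s(J)$ is therefore an interval of length at least $cN^{-2}$ inside $(0,2(a-b)]$.

The second difference of $\ln|\Pi|$ at the endpoints and midpoint of this interval is at least $cN^{-4}$. By (12), it is $O(N^{-6})$. This is impossible for large $N$. $\square$

### C. Application to large networks

**Corollary 1.** Let $\alpha>0$. With independent clocks and unrestricted gains, the supremum of tolerated bounds on the worst unit-weight relay network with $N$ sensorless agents is $\exp(-\Theta(N\ln N))$. The upper bound needs only two clocks.

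*Proof:* On any such network, the walk reaches agent $0$ within $N$ steps with probability at least $N^{-N}$. Hence $\rho^{N+1}\le1-N^{-N}$, and Lemma 4(b) gives gains that tolerate $cN^{-N-1}$.

For the converse, let $p=\lfloor N/2\rfloor$. Let each agent $i\in\{1,\dots,p\}$ hear $i-1$ and all of $i+1,\dots,p$. Let agent $0$ hear agent $1$.

Write $g_k$ for the probability that the walk from $p-k$ reaches $0$ before $p$. Then $g_0=0$, $g_p=1$, and

$$g_{k+1}-g_k=\sum_{l<k}(g_k-g_l),\qquad 1\le k<p .$$

By induction, the increments are nonnegative and $g_{k+1}-g_k\ge k(g_k-g_{k-1})$. The return probability of agent $p$ thus satisfies $1-q=g_1\le1/(p-1)!$.

Take the double. If $N$ is odd, add one agent linked in both directions to agent $0$ only. Setting $\xi=0$ there preserves (8). For large $N$, Theorem 1(b) rules out $h_0$, and hence all larger bounds. It also shows that every smaller tolerated bound satisfies

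$$h\le\Gamma\big((p-1)!\big)^{-1/(m+2)}.\qquad\square$$

**Corollary 2.** Let $A$ have real spectrum with $\alpha>0$. On $\mathcal R(N,q)$, let $h^*$ be the supremum of bounds tolerated by gains with $M_0=0$ when agent $N$ is on a separate clock. If $N\ge N_0$ and the right side below is at most $h_0$, then

$$\frac{\ln(1/q)}{\alpha N}\le h^*\le\frac{\ln(1/q)+(m+3)\ln N}{\alpha N}. \tag{13}$$

For $n=2$ with distinct eigenvalues, the same holds with a common clock, with $20$ in place of $m+3$.

*Proof:* The lower bound is Lemma 4(a). Suppose the right side were tolerated. It is at least $1/N$, so (7) with $\ell=N$ would give $N^{m+3}\le\Gamma N^{m+2}$, which fails for large $N$. The last claim follows from Theorem 2. $\square$

The upper bound in (13) does not use the reality of the spectrum. The two sides agree asymptotically when $\ln(1/q)/\ln N\to\infty$.

**Corollary 3.** Let $n=2$, and consider a common clock and gains with $M_0=0$. There is an $h>0$ such that every relay network admits gains tolerating $h$ if and only if $A$ has no algebraically simple positive real eigenvalue. If this condition holds and the spectrum is real, every $h>0$ works.

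*Proof:* Necessity follows from Theorem 2 with $q=1/2$ and $N\to\infty$.

For sufficiency, Lemma 4(a) covers real nonpositive spectra. The remaining cases are a direct application of Friedland's theorem.

If $A$ has a nonreal eigenvalue $\lambda$, or if $A=\lambda I$, identify $\mathbb R^2$ with $\mathbb C$ so that $A$ is multiplication by $\lambda$. The matrix $H=I-W$ is a nonsingular M-matrix, so its principal minors are positive. By Lemma 3, there is a complex diagonal $D$ with $DH-I$ nilpotent.

Take $K_i=D_{ii}e^{\lambda h}/\psi_\lambda(h)$, viewed as a real $2\times2$ matrix. With $\theta=\psi_\lambda(\tau)/\psi_\lambda(h)$,

$$\Lambda(\tau)=(1-\theta)I-\theta e^{\lambda h}(DH-I).$$

Inequality (14) in Appendix A, with $\rho=0$, gives $|1-\theta|\le1-\kappa\tau$ on $[0,h]$ for some $\kappa>0$. This holds for all $h$ if $\lambda$ is real, and for $h\le c$ otherwise.

A nilpotent matrix has arbitrarily small norm in a suitable basis, and $\theta=O(\tau)$. Some norm therefore satisfies $\|\Lambda(\tau)\|_*\le1-\kappa\tau/2$, which proves convergence.

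Finally, a Jordan block is similar to a matrix within any distance $\varepsilon>0$ of $\lambda I$. Keeping the same gains changes $\Lambda(\tau)$ by $O(\varepsilon\tau)$, so convergence persists for small $\varepsilon$. $\square$

## IV. Examples

**Example 1 (The exponent must grow with $m$).** Let $A$ be the companion matrix of $p(s)=(s+1)^m-2$. It has the positive eigenvalue $2^{1/m}-1$. We show that, for $q$ near one, suitable gains on $\mathcal R(2,q)$ tolerate

$$h=c(1-q)^{1/m}$$

with independent clocks. Thus $m+2$ in (7) cannot be replaced by any number below $m$.

Put

$$\nu=1-\sqrt q,\qquad \omega=(1+4/\nu)^{1/m},\qquad g(s)=\tfrac12\big[(s+\omega)^m-(s+1)^m\big].$$

Choose $b$ with $(A,b)$ controllable, and choose $f$ with $f^T(sI-A)^{-1}b=g(s)/p(s)$. Set $M_1=M_2=bf^T$. Give agent $0$ the gains of Lemma 4. By the proof of that lemma with $\rho=0$, both $e_0$ and $\dot e_0$ decay exponentially for small $h$.

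For $i=1,2$, define $\eta_i=f^T\sum_ja_{ij}(e_i-e_j)$ and $\delta_i(t)=\eta_i(t)-\eta_i(t_k^i)$. Then

$$\dot e_i=Ae_i-b\eta_i+b\delta_i .$$

The coupling matrix $\begin{bmatrix}1&-q\\-1&1\end{bmatrix}$ is self-adjoint for the coordinate weights $(1,q)$. Its eigenvalues are $\mu=\nu$ and $\mu=2-\nu$. In its eigenbasis, the characteristic polynomials are $p+\mu g$, and the transfer functions from $\delta$ to $\dot\eta$ are

$$G_\mu(s)=\frac{s\mu g(s)}{p(s)+\mu g(s)} .$$

As $q\to1$, the following limits hold coefficientwise.

- For $\mu=\nu$, we have $\mu g\to2$ and $p+\mu g\to(s+1)^m$.
- For $\mu=2-\nu$, we have $\omega^{-m}\mu g(\omega s)\to(s+1)^m-s^m$ and $\omega^{-m}(p+\mu g)(\omega s)\to(s+1)^m$.

Both characteristic polynomials are therefore Hurwitz for $q$ near one, and $\|G_\mu\|_\infty\le\Gamma\omega$.

We finish with the usual small-gain argument [17]. Cauchy–Schwarz on each sampling interval gives $\|\delta_i\|_{L^2[0,T]}\le h\|\dot\eta_i\|_{L^2[0,T]}$ for every $T$. If $h\Gamma\omega<1$, then $\delta\in L^2$, and hence $e(t)\to0$. Since $\omega\le\Gamma(1-q)^{-1/m}$, the claim follows.

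**Example 2 (A discontinuous limit).** Consider relay networks with $M_0=0$ and

$$A=\begin{bmatrix}1&1\\ \varepsilon&1\end{bmatrix}.$$

With a common clock, Corollary 3 and Theorem 2 give three behaviours.

- For $\varepsilon<0$, one positive bound is achievable on every network.
- For $\varepsilon=0$, every bound is achievable on every network.
- For each $\varepsilon>0$, the best bound on the unit-weight ring is $O(\ln N/N)$.

If agent $N$ of that ring has a separate clock, the upper bound in (13) gives $O(\ln N/N)$ in all three cases.

## V. Conclusions

For exponentially unstable systems and fixed edge weights, no choice of constant gain matrices makes the sampling bound of observer (3) independent of the network once two clocks are allowed. For second-order systems with a simple positive eigenvalue and a sensor that ignores its neighbours, aperiodicity of one common clock already has this effect.

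Three questions remain open. The optimal exponent in (7) is located only between $m$ and $m+2$. The term $\ln N$ in (13) may or may not be necessary. The common-clock classification is proved only for $n=2$, since Step 3 of Theorem 2 uses that dimension.

## Appendix A

*Proof of Lemma 4:* Put $\Theta(\tau)=\Psi(\tau)\Psi(h)^{-1}$. Since $K_i-A=\Psi(h)^{-1}$, within a sampling interval of agent $i$ we have

$$e_i(t_k^i+\tau)=(I-\Theta(\tau))e_i(t_k^i)+\Theta(\tau)e^{Ah}\sum_jW_{ij}e_j(t_k^i).$$

For each eigenvalue $\lambda$ of $A$, put $\theta=\psi_\lambda(\tau)/\psi_\lambda(h)$. We claim that, for some $\kappa>0$,

$$|1-\theta|+\rho|\theta e^{\lambda h}|\le1-\kappa\tau,\qquad 0\le\tau\le h. \tag{14}$$

In case (a), $\theta\in[0,1]$ and $\theta/\tau$ is bounded away from zero. The left side equals $1-\theta(1-\rho e^{\lambda h})$. In case (b), $\theta=(\tau/h)(1+O(h))$, so the left side is at most $1-(\tau/h)(1-\rho-\Gamma h)$. This proves (14).

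Choose $\rho'>\rho$ close to $\rho$, and put $u=(\rho'I-W)^{-1}\mathbf 1$. Then $u>0$ and $Wu\le\rho'u$. Triangularize $A$ over $\mathbb C$. Rescale the basis so that the off-diagonal entries of $\Theta(\tau)/\tau$ and $\Theta(\tau)e^{Ah}/\tau$ are uniformly small.

With $V(t)=\max_i\|e_i(t)\|_\infty/u_i$, inequality (14) then gives

$$\|e_i(t_k^i+\tau)\|_\infty/u_i\le(1-\kappa\tau/2)V(t_k^i).$$

Induction over the sampling instants of all agents yields $V(t)\le e^{-\kappa t/2}V(0)$. $\square$
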